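# Redescending influence and breakdown of sequentially updated posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The γ-posterior of Nakagawa and Hashimoto (2020) can be updated one observation at a time, and in the normal model its influence function redescends to zero. This paper asks whether any posterior with these two properties can withstand a fixed ratio of arbitrary contamination when the mean and variance are unknown. We consider all smooth additive quasi-likelihoods that are Fisher consistent with nonsingular curvature, and whose influence at $K$ standard deviations is at most $b(K)\to0$, uniformly in the parameter. No invariance is assumed. On the line, if $\int^\infty dK/\{K^2b(K)\}=\infty$, then an arbitrarily small point mass, arbitrarily far in the tail, drives the posterior out of every compact set. This test is sharp when $Kb(K)$ is nondecreasing and submultiplicative: if the integral converges, a multiscale γ-posterior attains the rate $b$ and has a positive breakdown point. In dimension two or more, breakdown occurs for every $b$, provided that the curvature is uniformly well conditioned. One additional parameter removes the obstruction.

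**Keywords:** breakdown point; γ-divergence; heavy contamination; influence function; quasi-posterior

**Mathematics Subject Classification:** Primary 62F15; Secondary 62F35

## 1 Introduction

A common way to protect an estimator from outliers is to replace the likelihood by a divergence. For the density power divergence of Basu et al. (1998), the influence function of the normal variance is bounded but does not return to zero. For the γ-divergence of Jones et al. (2001) and Fujisawa and Eguchi (2008), it does return to zero, which explains the small bias when many observations lie in the tails. Kobayashi (2025) showed that, in a large family of Bregman divergences, only the γ-divergence has this redescending property.

On the Bayesian side, Ghosh and Basu (2016) built a posterior from the density power divergence. Nakagawa and Hashimoto (2020) transformed the γ-cross entropy into a sum over observations, so that their γ-posterior is updated sequentially, as in Bissiri et al. (2016). They observed numerically that its influence on the variance redescends, and they allowed the contamination to be a point mass in the tail. However, a sufficiently tight cluster of outliers attracts the γ-posterior, however small and remote it is (Example 2.1). Is this a defect of the γ-divergence, or is it the price of sequential updating?

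Earlier work treats particular forms of the loss. Huber (1984) studied the breakdown of redescending location estimators with a given scale. Maronna (1976) bounded the breakdown point of monotone affine equivariant M-estimators. Desgagné (2015) and Onizuka and Hashimoto (2023) proved that certain posteriors ignore outliers which tend to infinity while the sample size stays fixed. Marusic et al. (2025) developed influence functions and breakdown points for posteriors built from M-estimation losses. Roy et al. (2026) gave lower bounds for the breakdown points of minimum divergence estimators, under singularity conditions on the contaminating densities. We know of no earlier result that restricts the decay of the influence function for general additive quasi-likelihoods.

In this paper, we obtain such a restriction for smooth, Fisher consistent quasi-likelihoods with nonsingular curvature in the normal model. On the line, an influence of order $(\log K)/K$ at $K$ standard deviations, uniformly in the parameter, already forces breakdown. The order $(\log K)^\beta/K$ with $\beta>1$ does not. Thus the Gaussian decay of the γ-posterior is far beyond what is possible. In higher dimensions, under a conditioning assumption, no uniform rate of decay is possible at all.

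The paper is organized as follows. Section 2 gives the setting. Section 3 proves the breakdown theorem. Section 4 constructs the multiscale γ-posterior and shows that the univariate result is sharp. Section 5 shows how to avoid the obstruction by treating the contamination ratio as a parameter.

## 2 Additive posterior distributions

Let $X_1,\dots,X_n$ be i.i.d. from a distribution $G$ on $\mathbb R^d$. The model is $F_\theta=N_d(\mu,\Sigma)$ with density $f_\theta$, where $\theta=(\mu,\Sigma)$ ranges over the set $\Theta$ of all means and positive definite covariances. We write $z=\Sigma^{-1/2}(x-\mu)$. An *additive posterior* has the form

$$\pi(\theta|\boldsymbol X_n)\propto\pi(\theta)\exp\Big\{\sum_{i=1}^n q(X_i;\theta)\Big\}.$$

We denote by $\partial_v$ the derivative with respect to $\theta$ in the direction $v=(m,B)$, and we measure $v$ in the Fisher norm

$$\|v\|^2=m^\top\Sigma^{-1}m+\tfrac12\operatorname{tr}\{(\Sigma^{-1}B)^2\}.$$

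The letter $C$ denotes constants that may change from line to line. We assume the following.

**(A1)** The function $q$ is continuous. Its first and second derivatives in $\theta$ are continuous in $(x,\theta)$, and they are bounded on $\mathbb R^d\times\mathcal C$ for every compact $\mathcal C\subset\Theta$.

Subtracting $q(x;\theta_0)$ for a fixed $\theta_0$ does not change the posterior, and makes $q$ bounded on each $\mathbb R^d\times\mathcal C$. With this normalization, put $L_G(\theta)=\int q(x;\theta)\,dG(x)$.

**(A2)** For every $\theta$, the function $L_{F_\theta}$ is maximized at $\theta$, and $J(\theta)=-E_\theta[\partial\partial^\top q(X;\theta)]$ is positive definite.

We regard $J(\theta)$ as a bilinear form. By (A2) and differentiation under the integral,

$$E_\theta[\partial_vq]=0,\qquad J(v,v')=E_\theta[\partial_vq\;\partial_{v'}\log f_\theta].\tag{1}$$

Put $w(\theta)=\max_{\|v\|=1}J(v,v)$, which is continuous and positive. The influence function of the maximizer of $L_G$ at $G=F_\theta$ is $IF(x;\theta)=J(\theta)^{-1}\partial q(x;\theta)$.

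**Definition 2.1.** *A positive nonincreasing function $b$ on $[0,\infty)$ with $b(K)\to0$ is an* envelope *of the influence function if $\|IF(x;\theta)\|\le b(|z|)$ for all $x$ and $\theta$.*

Every bounded, redescending and affine equivariant influence function has an envelope. Since $\partial_vq=J(v,IF)$, the Cauchy–Schwarz inequality gives

$$|\partial_vq(x;\theta)|\le b(|z|)\{w(\theta)J(v,v)\}^{1/2}\le b(|z|)\,w(\theta)\|v\|.\tag{2}$$

The next condition is used only when $d\ge2$.

**(A3)** There is $c_0>0$ such that $J(v,v)\ge c_0\,w(\theta)\|v\|^2$ for all $\theta$ and $v$.

**Remark 2.1.** When an envelope exists, the sampling covariance $E_\theta[IF\,IF^\top]$ lies between the inverse Fisher information and $b(0)^2$ times it. The normal approximation to the posterior has covariance $J^{-1}/n$. Hence (A3) says that a scalar learning rate, which may depend on $\theta$, can match the two covariances up to a bounded factor.

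The *breakdown point* at $F$ is the supremum of those $\varepsilon_0$ for which there is a compact set $\mathcal C\subset\Theta$ with the following property. For all $G=(1-\varepsilon)F+\varepsilon H$ with $\varepsilon\le\varepsilon_0$ and $H$ arbitrary, $L_G$ attains its maximum, and does so only in $\mathcal C$.

**Example 2.1** (γ-posterior)**.** Up to a positive factor, the γ-likelihood of one observation is

$$q^{(\gamma)}(x;\theta)=|\Sigma|^{-\gamma/(2+2\gamma)}e^{-\gamma|z|^2/2}.$$

It satisfies (A1)–(A3) and has an envelope $Ce^{-cK^2}$. If $G$ has an atom at $x$, then $L_G(x,\sigma^2I)\to\infty$ as $\sigma\to0$. Its breakdown point is therefore zero.

## 3 Breakdown under redescending influence

Let $\Delta_x$ be the point mass at $x$.

**Theorem 3.1.** *Assume (A1) and (A2), and let the influence function have an envelope $b$. Suppose that either*

*(a) $d=1$ and $\displaystyle\int_1^\infty\frac{dK}{K^2b(K)}=\infty$, or*

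*(b) $d\ge2$ and (A3) holds.*

*Let $F$ be any normal distribution, let $0<\varepsilon<1$, and put $G_x=(1-\varepsilon)F+\varepsilon\Delta_x$. Then $\sup_\theta L_{G_x}(\theta)=\infty$ for all $x$ in a dense subset of $\mathbb R^d$. In particular, the breakdown point is zero at every normal distribution.*

**Corollary 3.1.** *For such an $x$, let the data be drawn from $G_x$. Suppose that the prior has full support and the posterior is proper. Then $\pi(\mathcal C|\boldsymbol X_n)\to0$ almost surely for every compact $\mathcal C\subset\Theta$. For a given $\mathcal C$, the same holds if $\Delta_x$ is replaced by any distribution supported sufficiently close to $x$.*

*Proof.* Choose a compact ball $\mathcal B$ with $\min_{\mathcal B}L_{G_x}>\max_{\mathcal C}L_{G_x}+1$. By continuity of $q$, this inequality persists for contamination supported close to $x$. By the uniform law of large numbers on $\mathcal B\cup\mathcal C$, the ratio $\pi(\mathcal C|\boldsymbol X_n)/\pi(\mathcal B|\boldsymbol X_n)$ tends to zero. □

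The proof of Theorem 3.1 lets the model contract onto the contaminating point. The point gains at a rate comparable to $w$, while the clean data lose much less. If there is no breakdown, $w$ must therefore be integrable along the contraction. We then show that the limit of $q$ at zero variance cannot depend on the mean, and that this contradicts (A2). The first step is a version of de Bruijn's identity (Stam (1959)). The use of boundary values and tent-shaped regions is borrowed from harmonic analysis (Stein (1970)).

We use only diagonal covariances, with standard deviations $\sigma_j=e^{-t_j}$. We write $\theta=(\mu,t)$, and $\sigma z$ denotes the coordinatewise product. The directions $m_j=\sigma_j\,\partial/\partial\mu_j$ and $n_j=\partial/\partial t_j$ are orthogonal, with $\|m_j\|^2=1$ and $\|n_j\|^2=2$. Their scores are $z_j$ and $1-z_j^2$.

Fix $x$ and $z$. When $t_j$ increases, the parameter $(x-\sigma z,t)$ moves in the direction $v_j=z_jm_j+n_j$. Put

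$$\Gamma_j(z;\theta)=\partial_{v_j}q(x;\theta)\big|_{x=\mu+\sigma z},$$

and let $\phi$ be the standard normal density on $\mathbb R^d$. The assumptions of Theorem 3.1 are in force for the rest of this section.

**Lemma 3.1.** *There are constants $c,R>0$ and a function $p$ with $0\le p\le2\phi$, vanishing for $|z|>R$, such that for all $j$ and all diagonal $\theta$,*

$$\int\Gamma_j(z;\theta)\,p(z)\,dz\ge c\,w(\theta).$$

*Proof.* By (2), $|\Gamma_j|\le b(0)\,w\,(z_j^2+2)^{1/2}$. Let $Z$ be standard normal.

In case (b), (1) gives $E\,\Gamma_j(Z;\theta)=J(m_j,m_j)\ge c_0w$. We take $p=\phi\,1\{|z|\le R\}$ with $R$ large.

In case (a), drop the index $j$ and let $0<\eta\le1/4$. By (1),

$$E\big[\Gamma\{1+\eta(1-Z^2)\}\big]=J(m,m)+\eta J(n,n)+\eta E[Z(1-Z^2)\partial_mq].$$

By the first inequality in (2), the last term is at most

$$\sqrt2\,\eta\,b(0)\{wJ(m,m)\}^{1/2}\le\tfrac12J(m,m)+\eta^2b(0)^2w$$

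in absolute value. Since $J(m,m)+\frac12J(n,n)\ge w$, the expectation is at least $\{2\eta-\eta^2b(0)^2\}w$. Restricting it to $|Z|\le R=\eta^{-1/2}$ changes it by $o(\eta)w$, uniformly in $\theta$. So $p=\phi\,\{1+\eta(1-z^2)\}1\{|z|\le R\}$ works for small $\eta$. □

Put $U(x)=\sup_\theta L_{G_x}(\theta)$. The sets $\{U\le M\}$ are closed. By Baire's theorem, it suffices to show that they have empty interior. **Suppose therefore that $U\le M$ on an open set $O$.** Fix a closed cube $Q\subset O$ with sides parallel to the axes, and put

$$\bar w(t)=\int_Qw(\mu,t)\,d\mu.$$

We call a piecewise linear path in $t$ *monotone* if every coordinate is nondecreasing. Lengths are measured in the $\ell^1$ norm, and $\mathbf 1=(1,\dots,1)$.

**Lemma 3.2.** *There are $t_0$ and $C$ such that $\int\bar w(t)\,|dt|\le C$ along every monotone path in $[t_0,\infty)^d$.*

*Proof.* We may assume that the path $t(\tau)$, $0\le\tau\le T$, is finite and starts at $t_0\mathbf 1$. Write $Q=\prod_j[a_j,a_j']$ and

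$$Q_\tau=\prod_j[a_j-R\sigma_j(\tau),\,a'_j+R\sigma_j(\tau)].$$

For $|z|\le R$, put $\theta(\tau)=(x-\sigma(\tau)z,\,t(\tau))$. Its mean lies in $Q_\tau$ if and only if

$$a_j-(R-z_j)\sigma_j(\tau)\le x_j\le a_j'+(R+z_j)\sigma_j(\tau)\qquad\text{for all }j.$$

Each $\sigma_j$ is nonincreasing, so these times form an interval $[0,\tau^*(x,z)]$ or the empty set. For large $t_0$, the set is nonempty only if $x$ lies in a fixed compact subset of $O$. Then $\theta(0)$ also lies in a fixed compact set. Integrating over these $(x,z)$, we obtain

$$\iint\big\{L_{G_x}(\theta(\tau^*))-L_{G_x}(\theta(0))\big\}\,p(z)\,dx\,dz\le C,$$

where $C$ does not depend on the path.

Write the difference as an integral over $\tau$, and substitute $\mu=x-\sigma(\tau)z$. The left side becomes

$$\int_0^T\sum_j\dot t_j\int_{Q_\tau}\int\big\{\varepsilon\Gamma_j+(1-\varepsilon)\partial_{v_j}L_F\big\}\,p(z)\,dz\,d\mu\,d\tau.$$

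By (2), $|\partial_{v_j}L_F|\le(R^2+2)^{1/2}\beta\,w$, where

$$\beta=\sup_{y\in\mathbb R}\int b(e^{t_0}|x_1-y|)\,dF(x).$$

Since $F$ has a bounded marginal density and $b(K)\to0$, we have $\beta\to0$ as $t_0\to\infty$. For large $t_0$, Lemma 3.1 shows that the innermost integral is at least $\varepsilon cw/2$. As $Q\subset Q_\tau$, the lemma follows. □

For $s\ge t_0$, put

$$V(\mu,s)=\int_s^\infty w(\mu,u\mathbf 1)\,du.$$

By Lemma 3.2, $V(\cdot,t_0)$ is integrable over $Q$. Call $\mu\in Q$ *good* if $V(\mu,t_0)<\infty$. For good $\mu$, (2) shows that $q(\cdot\,;\mu,s\mathbf 1)$ converges uniformly as $s\to\infty$ to a bounded continuous function $q_\mu$, and that

$$\|q_\mu-q(\cdot\,;\mu,s\mathbf 1)\|_\infty\le CV(\mu,s).\tag{3}$$

**Lemma 3.3.** *There is a function $q_\infty$ such that $q_\mu=q_\infty$ for almost every $\mu\in Q$.*

*Proof.* **Case (a).** Let $\mu<\mu'$ be good, and let $x$ be at distance $\delta>0$ from $[\mu,\mu']$. Moving the mean from $\mu$ to $\mu'$ and using (2), we get

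$$|q(x;\mu,s)-q(x;\mu',s)|\le e^sb(\delta e^s)\,\bar w(s).$$

The lower limit of the right side is zero. Otherwise $\int^\infty\bar w(s)\,ds$ would be at least a positive multiple of $\int^\infty dK/\{K^2b(K)\}=\infty$, contrary to Lemma 3.2.

Thus $q_\mu=q_{\mu'}$ outside $[\mu,\mu']$, and by continuity also at the endpoints. If $x\in(\mu,\mu')$ is good, we apply this to the pairs $(\mu,x)$ and $(x,\mu')$, which gives $q_\mu(x)=q_x(x)=q_{\mu'}(x)$. Good points are dense in $Q$, so $q_\mu=q_{\mu'}$ everywhere.

**Case (b).** Here we move the mean while the distribution is stretched into a thin needle. Let $\Omega(s)$ be the supremum of $\int\bar w\,|dt|$ over monotone paths in $[s,\infty)^d$. Then $\Omega(s)\to0$. Otherwise we could join arbitrarily many finite paths, each with integral bounded away from zero, into one monotone path, contrary to Lemma 3.2.

Write $t_{u,S}=(u,S,\dots,S)$, and fix $s\ge\max(1,t_0+1)$. Since $d\ge2$, Lemma 3.2 gives

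$$\int_{t_0}^s\int_s^\infty\bar w(t_{u,S})\,dS\,du<\infty.$$

Hence we can choose $S\ge s$, and then $u_0\in[t_0,t_0+1]$, such that

$$\int_{t_0}^s\bar w(t_{u,S})\,du\le\frac1s,\qquad\bar w(t_{u_0,S})\le\frac1s.$$

Follow the two segments from $s\mathbf 1$ to $t_{s,S}$ and from $t_{s,S}$ to $t_{u_0,S}$. By (2) and (3),

$$\int_Q\|q_\mu-q(\cdot\,;\mu,t_{u_0,S})\|_\infty\,d\mu\le C\{\Omega(s)+1/s\}.\tag{4}$$

Now let $\mu,\mu'\in Q$ differ only in the first coordinate. The first standard deviation at $t_{u_0,S}$ is at least $e^{-t_0-1}$. So (2) gives

$$\|q(\cdot\,;\mu,t_{u_0,S})-q(\cdot\,;\mu',t_{u_0,S})\|_\infty\le C\int_{a_1}^{a_1'}w\big((y,\mu_2,\dots,\mu_d),t_{u_0,S}\big)\,dy.$$

The integral of the right side over $(\mu,\mu_1')$ is at most $C/s$. Combining this with (4) and letting $s\to\infty$, we find that $q_\mu=q_{\mu'}$ for almost every such pair. The same argument applies to every coordinate. Changing the coordinates one at a time gives $q_\mu=q_{\mu'}$ for almost every $(\mu,\mu')\in Q^2$. □

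*Proof of Theorem 3.1.* Put $\rho(x;\theta)=q_\infty(x)-q(x;\theta)$, and from now on call $\mu$ good only if also $q_\mu=q_\infty$. For good $\mu$ and $\theta_s=(\mu,s\mathbf 1)$, (A2) gives, for every $\theta$,

$$E_{\theta_s}q(X;\theta_s)\ge E_{\theta_s}q(X;\theta),\qquad E_\theta q(X;\theta_s)\le E_\theta q(X;\theta).$$

Letting $s\to\infty$, and using the density of good points, we obtain

$$\rho(x;\theta)\ge0\quad(x\in Q),\qquad E_\theta\rho(X;\theta)\le0.$$

Thus the negative part of $\rho(\cdot\,;\theta)$ vanishes on $Q$, and it accounts for at least half of $E_\theta|\rho|$. By (3), for good $\mu$,

$$E_{\theta_s}|\rho(X;\theta_s)|\le C\,V(\mu,s)\,P_{\theta_s}(X\notin Q).\tag{5}$$

Let $D$ be the open ball of small radius $\delta$ about the centre $\mu_0$ of $Q$. We now use covariances $\sigma^2I$ with $\sigma=e^{-s}$, and consider the tent

$$\mathcal T=\{(\mu,s):\mu\in D,\ \sigma\le\sigma(\mu)\},\qquad\sigma(\mu)=\frac{\delta-|\mu-\mu_0|}{2R}.$$

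Let $\theta(\mu)=(\mu,s(\mu)\mathbf 1)$ be the point on its roof, where $e^{-s(\mu)}=\sigma(\mu)$. For small $\delta$, we have $s(\mu)\ge t_0$ and

$$0<W:=\iint_{\mathcal T}w\,d\mu\,ds=\int_DV(\mu,s(\mu))\,d\mu<\infty.$$

For $|z|\le R$, the function $\sigma\mapsto2R\sigma+|x-\sigma z-\mu_0|$ is strictly increasing. Hence the path $s\mapsto(x-e^{-s}z,s)$ meets $\mathcal T$ only if $x\in D$. In that case it enters at a roof point $\theta^*(x,z)$ and never leaves. The increase of $q(x;\cdot)$ along any finite part of the path starting at $\theta^*$ is at most $\rho(x;\theta^*)$, because $\rho\ge0$ on $Q$.

We integrate this increase against $p(z)\,dx\,dz$, as in Lemma 3.2, first over $\mathcal T\cap\{s\le s'\}$, and then let $s'\to\infty$. Lemma 3.1 gives

$$cW\le\int\!\!\int_D\rho(x;\theta^*(x,z))\,p(z)\,dx\,dz.$$

For fixed $z$, the map $\mu\mapsto x=\mu+\sigma(\mu)z$ is injective, with Jacobian between $1/2$ and $3/2$. Using $p\le2\phi$ and (5), we get

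$$cW\le3\int_DE_{\theta(\mu)}|\rho(X;\theta(\mu))|\,d\mu\le CW\sup_{\mu\in D}P_{\theta(\mu)}(X\notin Q).$$

The constant $C$ does not depend on $\delta$, and the supremum tends to zero as $\delta\to0$. This contradicts $0<W<\infty$. □

**Remark 3.1.** In case (a), the rate of decay is used only for $\partial q/\partial\mu$. Suppose that $J$ is diagonal, as it is when $q$ depends on $(x,\mu)$ only through $|x-\mu|$. Then the integral condition is needed only for the mean component of the influence function, and any envelope suffices for the variance component.

## 4 The multiscale γ-posterior

Let $d=1$. We consider nondecreasing functions $\ell$ on $[1,\infty)$ such that

$$\ell(1)=1,\qquad\ell(KK')\le\ell(K)\ell(K'),\qquad b_\ell(K):=\ell(K)/K\downarrow0,\tag{6}$$

and we put $b_\ell=1$ on $[0,1]$. Examples are $K^\alpha$ with $0<\alpha<1$, and $(1+\beta^{-1}\log K)^\beta$ with $\beta>0$. Since $\ell(K_1)<K_1$ for some $K_1$, (6) implies $\ell(K)\le CK^\alpha$ for some $\alpha<1$. For the rest of the construction, assume that

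$$\int_1^\infty\frac{dK}{K^2b_\ell(K)}=\int_1^\infty\frac{dK}{K\ell(K)}<\infty.\tag{7}$$

Following an idea of Basu and Lindsay (1994), we smooth the observation and the model with the same kernel. Let $\varphi_h$ be the $N(0,h^2)$ density, let $f_{\theta,h}=\varphi_h*f_\theta$, and fix $\gamma>0$. The normalized γ-likelihood at bandwidth $h$ is

$$S_h(x;\theta)=\frac{\int\varphi_h(u-x)f_{\theta,h}(u)^\gamma\,du}{\|\varphi_h\|_{1+\gamma}\|f_{\theta,h}\|_{1+\gamma}^\gamma}=A\Big(\frac\sigma h\Big)\exp\Big\{-\frac{\gamma(x-\mu)^2}{2\{\sigma^2+(1+\gamma)h^2\}}\Big\},$$

where

$$A(u)=(1+u^2)^{1/(2+2\gamma)}\{1+u^2/(1+\gamma)\}^{-1/2}.$$

We have $0<A\le1$, and $A(u)=1-O(u^4)$ near zero. At infinity, $A(u)$ and $uA'(u)$ are $O(u^{-\nu})$, where $\nu=\gamma/(1+\gamma)$.

Put $\omega(h)=1/\ell(1/h)$ for $h\le1$, and $\omega(h)=1$ for $h\ge1$. Then $\omega$ is nondecreasing, and (6) and (7) give

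$$\omega(Kh)\le\ell(K)\,\omega(h)\quad(K\ge1),\qquad\int_0^1\omega(h)\frac{dh}h<\infty.\tag{8}$$

**Definition 4.1.** *The multiscale γ-posterior is the additive posterior with*

$$q(x;\theta)=\int_0^\infty\{S_h(x;\theta)-1\}\,\omega(h)\frac{dh}h.$$

Since $q\le0$, it is proper for every proper prior.

**Theorem 4.1.** *Assume (6) and (7). Then $q$ satisfies (A1) and (A2), and its influence function has an envelope $Cb_\ell$. Let $F=F_{\theta_*}$, let $\mathcal U$ be a neighbourhood of $\theta_*$, and let $G=(1-\varepsilon)F+\varepsilon H$. Suppose that either*

*(i) $\varepsilon$ is sufficiently small, depending on $F$ and $\mathcal U$, and $H$ is arbitrary, or*

*(ii) $\varepsilon<1/2$, and $H$ is supported outside a sufficiently large interval, depending on $F$, $\mathcal U$ and $\varepsilon$.*

*Then $L_G$ attains its maximum, and does so only in $\mathcal U$. Moreover, $\pi(\mathcal U|\boldsymbol X_n)\to1$ almost surely under $G$, for every proper prior with full support.*

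Part (ii) places no restriction on the shape of $H$. In particular, it covers point masses in the tail.

*Proof.* **Size of $q$.** Put $r=1+|x-\mu|+\sigma$. For $h\ge r$ we have $1-S_h\le Cr^2/h^2$, and for $1\le h\le r$ we have $S_h\le C(h/r)^\nu$. By (8), the range $h\le1$ makes a bounded contribution. Hence

$$q(x;\theta)=-\log(1+|x-\mu|+\sigma)+O(1)\tag{9}$$

uniformly. By dominated convergence, $q$ extends continuously to $\sigma=0$.

**Derivatives.** Put $k=h/\sigma$, and let $\mathcal D$ be $\sigma\partial/\partial\mu$ or $\sigma\partial/\partial\sigma$. Direct differentiation gives

$$|\mathcal DS_h|\le Ck^\nu e^{-cz^2}\quad(k\le1),\qquad|\mathcal DS_h|\le Ck^{-1}e^{-cz^2/k^2}\quad(k\ge1).$$

The second derivatives are likewise $O(\min(k^\nu,k^{-1}))$, which gives (A1). By (8),

$$|\mathcal Dq|\le C\omega(\sigma)\Big\{e^{-cz^2}+\int_1^\infty\frac{\ell(k)}{k^2}e^{-cz^2/k^2}\,dk\Big\}\le C\omega(\sigma)\,b_\ell(|z|).\tag{10}$$

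For the last step, note that $\int_1^\infty\ell(k)k^{-2}\,dk<\infty$. When $|z|\ge1$, use $\ell(k)\le\ell(|z|)$ for $k\le|z|$, and $\ell(k)\le\ell(|z|)\ell(k/|z|)$ for $k\ge|z|$.

**Fisher consistency.** By Hölder's inequality, $\theta'\mapsto E_\theta S_h(X;\theta')$ has its unique maximum at $\theta$, even if $\sigma'=0$ is allowed. Put $\varsigma^2=\sigma^2+h^2$ and $e^{2a}=\sigma'^2+h^2$. Up to a constant, the logarithm of this function is

$$(1-\nu)a-\tfrac12\log(e^{2a}+\gamma\varsigma^2)-\frac{\gamma(\mu'-\mu)^2}{2(e^{2a}+\gamma\varsigma^2)}.$$

Its Hessian at $\theta'=\theta$ is negative definite. So the curvature $J_h$ of $S_h$ is positive definite, and in the Fisher norm it depends only on $h/\sigma$. Keeping the range $\sigma\le h\le2\sigma$, we get $J(v,v)\ge c\,\omega(\sigma)\|v\|^2$. This proves (A2). Together with (10), it gives the envelope.

**Large parameters.** We use the comparison of logarithmically growing losses familiar from Huber (1984). By translation, assume $\mu_*=0$, and put $N(\theta)=\log(1+|\mu|+\sigma)$. From (9) and the triangle inequality, for every $x$,

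$$q(x;\theta)-q(x;\theta_*)\le\min\big\{N(\theta),\ -N(\theta)+2\log(1+|x|)\big\}+C.\tag{11}$$

Apply the first bound to $H$ and the second to $F$. This gives

$$L_G(\theta)-L_G(\theta_*)\le-(1-2\varepsilon)N(\theta)+C.$$

For $\varepsilon\le\varepsilon_1<1/2$, the right side is at most $-1$ outside a set

$$\mathcal B=\{|\mu|+\sigma\le M,\ \sigma\ge0\}$$

that does not depend on $H$. We may assume that $\mathcal U$ is open and has compact closure in $\Theta$.

**Bounded parameters.** The set $\mathcal B$ is compact, so $L_F\le L_F(\theta_*)-\delta$ on $\mathcal B\setminus\mathcal U$ for some $\delta>0$. Put

$$e(x)=\sup_{\theta\in\mathcal B}|q(x;\theta)-q(x;\theta_*)|.$$

The gradient of $S_h$ in $(\mu,\sigma)$ is $O(1/h)$. Hence $\sup_{\mathcal B}|S_h(x;\theta)-S_h(x;\theta_*)|\le\min(1,C/h)$, and for fixed $h$ this supremum tends to zero as $|x|\to\infty$. By (8) and dominated convergence, $e$ is bounded and vanishes at infinity.

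In both cases (i) and (ii), we therefore have $\varepsilon\int e\,dH\le\delta/4$. It follows that $L_G\le L_G(\theta_*)-\delta/4$ on $\mathcal B\setminus\mathcal U$. This proves the claim about maximizers.

Finally, apply the uniform law of large numbers on $\mathcal B$. Outside $\mathcal B$, apply (11) separately to the clean and the contaminating observations, enlarging $M$ if necessary. Almost surely, for some $c>0$ and all large $n$,

$$\frac1n\sum_i\{q(X_i;\theta)-q(X_i;\theta_*)\}\le-c\qquad(\theta\notin\mathcal U).$$

By (10), the same average exceeds $-c/2$ on a fixed neighbourhood of $\theta_*$. Hence the posterior probability of the complement of $\mathcal U$ tends to zero. □

Theorems 3.1 and 4.1 give the following characterization.

**Corollary 4.1.** *Let $d=1$ and let $\ell$ satisfy (6). There is a quasi-likelihood satisfying (A1) and (A2), with an envelope $Cb_\ell$ and a positive breakdown point at some normal distribution, if and only if (7) holds. In that case it can be chosen to have a positive breakdown point at every normal distribution. In particular, an envelope of order $(\log K)^\beta/K$, $\beta>0$, is compatible with a positive breakdown point if and only if $\beta>1$.*

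**Remark 4.1.** The uniformity in Definition 2.1 cannot be dropped. For a single bandwidth $h$, the quasi-likelihood $S_h$ has an influence function with Gaussian decay at each fixed $\theta$. Its breakdown point is positive, because $S_h$ is bounded and $E_FS_h$ has a well separated maximum. However, it downweights an observation only at a distance of order at least $h$, however small $\sigma$ is.

## 5 The contamination ratio as a parameter

Theorem 3.1 concerns posteriors for $\theta$ alone. Kanamori and Fujisawa (2015) fitted the unnormalized model $\xi f_\theta$, where $\xi$ represents $1-\varepsilon$, and Fujisawa et al. (2026) gave a Bayesian version. We insert this model into the Bregman–Hölder score of Kanamori and Fujisawa (2014) and bound $\xi$ from below. The bound plays the role of the constraint in the estimators of Davies (1987) and Kent and Tyler (1996).

Let $d\ge1$. Choose $\gamma>0$ and $\kappa>1$ with

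$$\tau:=(1-1/\kappa)(1+\gamma)^{-d/2}>1/2,$$

and note that $\tau$ can be arbitrarily close to $1$. Put $a=\kappa\gamma/(2+2\gamma)$ and

$$q(x;\theta,\xi)=|\Sigma|^{-a}\xi^{\kappa-1}\{e^{-\gamma|z|^2/2}-\tau\xi\},\qquad\xi\ge\frac1{2\tau}.$$

**Proposition 5.1.** *Let $F=F_{\theta_*}$ and $G=(1-\varepsilon)F+\varepsilon H$. For every $\varepsilon<1/2$, the maximizers of $L_G(\theta,\xi)$ exist and lie in a compact set that does not depend on $H$. If $\varepsilon\le1-1/(2\tau)$, they converge to $(\theta_*,1-\varepsilon)$ as the support of $H$ recedes to infinity. The influence function of the $\theta$-component is that of Example 2.1.*

*Proof.* By affine equivariance, assume $F=N_d(0,I)$. Put $M_G(\theta)=\int e^{-\gamma|z|^2/2}\,dG$. Up to an additive constant, $L_G=|\Sigma|^{-a}\xi^{\kappa-1}(M_G-\tau\xi)$, and

$$M_F(\theta)=|I+\gamma\Sigma^{-1}|^{-1/2}\exp\{-\tfrac\gamma2\mu^\top(\Sigma+\gamma I)^{-1}\mu\}.$$

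Take $\mu=0$, $\xi=1/(2\tau)$, and $\Sigma$ so large that $(1-\varepsilon)M_F>1/2$. At this point $L_G\ge l>0$, with $l$ independent of $H$.

Wherever $L_G\ge l$, we have $\xi\le1/\tau$, the determinant $|\Sigma|$ is bounded above, and $M_F\ge M_G-\varepsilon\ge1/2-\varepsilon$. The last inequality bounds the eigenvalues of $\Sigma$ from below. The determinant then bounds them from above, and the formula for $M_F$ bounds $\mu$. This proves compactness.

Without the constraint, the maximum over $\xi$ is attained at $\xi=(1+\gamma)^{d/2}M_G$. Its value is a constant times $(\int q^{(\gamma)}\,dG)^\kappa$. The constraint is inactive near $(\theta_*,1)$, which gives the influence function.

As $H$ recedes, $M_G\to(1-\varepsilon)M_F$ uniformly on compact sets. The limiting criterion has the unique unconstrained maximizer $(\theta_*,1-\varepsilon)$, which satisfies the constraint. □

There is no conflict with Theorem 3.1, because the criterion is no longer additive once $\xi$ has been maximized or integrated out.

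## 6 Concluding remarks

The collapse of the γ-posterior onto a tight cluster of outliers is shared by every additive posterior for $\theta$ that satisfies our conditions and forgets outliers as quickly. On the line, an integral test determines how slowly outliers must be forgotten, and averaging the γ-likelihood over bandwidths attains every admissible rate in the class (6). In higher dimensions, under (A3), slower forgetting does not help, but adding the contamination ratio to the parameter does.

We do not know whether (A3) can be removed when $d\ge2$. It enters the proof only through Lemma 3.1. The corresponding question for regression with an unknown error variance is also left open.
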